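# Sharp Smoothness and Sample-Size Thresholds for Implicit Gradient Descent in Two-Layer Physics-Informed Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Implicit gradient descent (IGD) is known to drive the training loss of wide two-layer physics-informed neural networks (PINNs) to zero at every learning rate when the activation is analytic. We determine how far the smoothness can be lowered if IGD is also to solve the equation. The exact threshold is $\sigma\in H^3_{\rm loc}$. Under this condition, IGD approximates the solution of the heat equation however slowly the number $n_1$ of collocation points grows with the width $m$. Without it, a sufficiently wide network removes the interior residual in one step, and its output is asymptotically independent of the source term. For activations with a singularity $z_+^\beta$, $2\le\beta<5/2$, matching lower and upper bounds place the transition at $n_1\asymp m^{(5-2\beta)/(2\beta-2)}$. For $\beta=5/2$ it is at $n_1\asymp\log m$. In particular, ELU, softsign and squared ReLU networks solve the equation when $m\ll n_1^2$ and ignore it when $m\gg n_1^2$. For fixed samples, the known linear rate of the training loss remains valid for these activations, so it does not detect the failure.

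## 1. Introduction

A physics-informed neural network [2] approximates the solution of a partial differential equation (PDE) by minimizing the squared residuals of the equation and of its boundary conditions at sampled points. This loss is often stiff. Li, Chen and Huang [3] therefore proposed implicit training, in which each update minimizes the loss plus a quadratic penalty on the step.

Xu, Du, Kong, Shan, Huang and Li [1] proved that IGD converges for two-layer PINNs. For the heat equation, any learning rate $\eta$ and a sufficiently large width, they obtain
$$L(k)\le(1+\eta\lambda_0/2)^{-k}L(0),\tag{1.1}$$
where $\lambda_0$ is the least eigenvalue of a Gram matrix. Their activation is analytic with a Lipschitz third derivative. They leave open the effect of inexact steps and the accuracy of the trained network away from the samples.

A variational step needs no gradient, so IGD makes sense as soon as the loss does, that is, when $\sigma''$ exists. One might therefore expect the theory to extend to all such activations. We show that (1.1) does extend to the usual nonsmooth ones. However, the implicit step exploits any roughness of $\sigma''$ to fit the collocation points without changing the network function. We find the smoothness, and the number of points, needed to prevent this.

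### 1.1 Contributions

- **Smoothness.** IGD follows the kernel dynamics of the full PDE loss for all growing widths and sample sizes if and only if $\sigma\in H^3_{\rm loc}$ (Theorem 3.1). Otherwise, at large enough width, it follows the dynamics of the boundary loss alone.
- **Sample size.** For a singularity of order $\beta\in[2,5/2]$, we find the exact order of the number of collocation points separating these behaviors (Theorem 3.2). Above it, the error tends to zero. Below it, for every problem with zero initial and boundary data, the output is asymptotically no better than the zero function with probability at least one half.
- **Linear convergence to a wrong function.** For these activations and fixed samples, (1.1) holds, yet the source term is ignored at every iteration and in the limit (Theorem 3.3).

All results hold for every fixed learning rate and allow inexact steps.

### 1.2 Related Work

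**Optimization.** Analyses of wide networks rest on the tangent kernel and lazy training [4, 5, 6]. For second-order PINNs, linear convergence of the empirical loss is known for ReLU$^3$ [7] and under Lipschitz-type conditions on $\sigma'''$ [1, 8, 9]. Convergence to the PDE solution is proved in [10, 11] for the population loss and smooth activations; for example, [11] assumes four bounded derivatives. These works give sufficient conditions only. Proximal sequences under local Łojasiewicz conditions are studied in [12].

**Overfitting.** Doumèche, Biau and Boyer [13] construct minimizing sequences of the empirical PINN loss that miss the solution, using weights that tend to infinity. Langer [14] proves that minimizers are not unique. Here the wrong function is the output of the algorithm, at a bounded distance from a random initialization. The closest ideas we know come from regression. Small oscillations added to an activation produce a spiky kernel that can fit noise harmlessly [15], and the tangent kernel becomes singular for the sign activation [16]. In a PINN, spikes of this kind absorb the equation itself. We know of no earlier necessary and sufficient smoothness condition, or sharp relation between width and sample size, for this effect.

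**Techniques.** We use the standard Γ-convergence argument for minimizing movements [17], a square function in the style of Dorronsoro [18], and the density argument of Leshno, Lin, Pinkus and Schocken [19].

### 1.3 Notation

We write $|\cdot|$ for the Euclidean norm, $\mu[v]=\int v\,d\mu$, and $\|\cdot\|_\mu$ for the $L^2(\mu)$ norm. We set $z_+=\max(z,0)$ and $z_+^0=\mathbf 1_{z>0}$. Limits are taken as $m\to\infty$ unless stated otherwise. Constants $C$ may depend on all fixed data, but not on $m$ or on sample sizes that vary with $m$.

## 2. Preliminaries

Let $\Omega\subset\mathbb R^d$, $d\ge1$, be a bounded smooth domain. Put $Q=(0,T)\times\Omega$ and $\Gamma=(\{0\}\times\Omega)\cup([0,T]\times\partial\Omega)$. As in [1], we consider
$$\mathcal Pu:=\partial_{x_0}u-\sum_{i=1}^d\partial_{x_i}^2u=f\ \text{ in }Q,\qquad u=g\ \text{ on }\Gamma,\tag{2.1}$$
where $f,g$ are bounded and continuous and $|x|\le1$ on $\bar Q$.

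We use the network of [1], with the bias suggested there:
$$u(x;W)=\frac1{\sqrt m}\sum_{r=1}^m a_r\sigma(w_r\cdot\tilde x),\qquad \tilde x=(x,1),\quad W=(w_1,\dots,w_m).$$
A neuron is written $w=(\omega,b)\in\mathbb R^{d+1}\times\mathbb R$, with $\omega=(\omega_0,\bar\omega)$, and $e_b$ is the unit vector in the bias direction. The initial weights $w_r(0)$ have the standard Gaussian density $\gamma$. The $a_r$ are uniform signs and are not trained. All these variables are independent. We have
$$\mathcal Pu(x;W)=\frac1{\sqrt m}\sum_r a_rF(w_r,x),\qquad F(w,x)=\omega_0\sigma'(w\cdot\tilde x)-|\bar\omega|^2\sigma''(w\cdot\tilde x).$$

**Assumption 2.1.** The activation $\sigma\in C^1(\mathbb R)$ is not a polynomial, and $\sigma'$ is locally Lipschitz. We fix a Borel version of $\sigma''$, the continuous one if it exists. It has the form $\psi_0+\psi_1$, where $\psi_0$ is bounded with compact support and $\psi_1$ is locally Lipschitz with $\psi_1'$ of polynomial growth.

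This assumption is in force throughout. It covers every activation allowed in [1].

**Definition 2.1.** The activation has a *kink of order* $\beta\in[2,5/2]$ if
$$\sigma''(z)=c_\sigma z_+^{\alpha}+\psi_2(z),\qquad \alpha=\beta-2,\quad c_\sigma\ne0,$$
where $\psi_2$ is locally Lipschitz and smooth away from $0$, and $\psi_2'$ has polynomial growth.

Such an activation is not in $H^3_{\rm loc}$.

Let $\hat\mu$ and $\hat\nu$ be the empirical measures of $x_1,\dots,x_{n_1}\in Q$ and $y_1,\dots,y_{n_2}\in\Gamma$. The loss is
$$L=L_{\rm in}+L_{\rm bd},\qquad L_{\rm in}(W)=\tfrac12\|\mathcal Pu(\cdot;W)-f\|_{\hat\mu}^2,\qquad L_{\rm bd}(W)=\tfrac12\|u(\cdot;W)-g\|_{\hat\nu}^2 .$$
Let $\mu$ be the uniform distribution on $Q$. We use two settings.

- **(R)** The $x_p$ have law $\mu$, and the $y_j$ have the normalized surface measure $\nu$ of $\Gamma$. They are independent of each other and of the initialization. The sizes depend on $m$, with $n_1\ge1$ and $n_2\to\infty$.
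- **(F)** The points are fixed and distinct, $n_1,n_2\ge1$, and $\nu:=\hat\nu$.

Hyperplane sections of $Q$ have bounded area. Hence, for every Borel function $\Theta\ge0$,
$$|\omega|\int\Theta(w\cdot\tilde x)\,d\mu(x)\le C\|\Theta\|_{L^1(\mathbb R)}.\tag{2.2}$$

We take IGD in the variational form [1, (2.9)]. Fix $\eta>0$ and tolerances $0\le\varepsilon_m\to0$. A *trajectory* is any sequence starting at $W(0)$ such that
$$\Phi_k(W(k+1))\le\inf\Phi_k+\varepsilon_m\eta L(k),\qquad \Phi_k(W)=\tfrac12|W-W(k)|^2+\eta L(W).\tag{2.3}$$
Here $L(k)=L(W(k))$, and we write $u_k=u(\cdot;W(k))$. Trajectories always exist if $\varepsilon_m>0$. If $\sigma''$ is continuous, they also exist for $\varepsilon_m=0$. All statements in probability hold uniformly over trajectories, with outer probability where needed.

The following heuristic explains the mechanism. Suppose $\sigma''$ jumps at $0$. About $\sqrt m$ neurons satisfy $|w_r\cdot\tilde x_p|\le m^{-1/2}$. Moving one of them across the jump changes $\mathcal Pu(x_p)$ by about $m^{-1/2}$ and costs about $1/m$ in (2.3). A residual of order one at $x_p$ can thus be removed at cost $m^{-1/2}$. Removing all interior residuals is asymptotically free when $n_1\ll\sqrt m$.

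## 3. Main Results

We first describe the two possible limits. Let $\mathcal H=L^2(\gamma;\mathbb R^{d+2})$, and fix a countable rational vector space $\mathcal D\subset C_c^\infty$ that is dense in $\mathcal H$. For a vector field $V$, put
$$JV(x)=\int\sigma'(w\cdot\tilde x)\,\tilde x\cdot V(w)\,\gamma(w)\,dw,\qquad w_r^V=w_r(0)+\frac{a_r}{\sqrt m}V(w_r(0)),$$
and $W^V=(w_r^V)_r$. The map $J:\mathcal H\to C(\bar Q)$ is bounded. For $V\in C_c^\infty$, the function $JV$ is smooth, and integration by parts gives
$$AV(x):=\mathcal PJV(x)=-\int F(w,x)\operatorname{div}(\gamma V)(w)\,dw.\tag{3.1}$$

**Lemma 3.1.** *Let $V\in C_c^\infty$.*

*(a) For large $m$, the density of $w_r^V$ given $a_r$ lies between $\gamma/2$ and $2\gamma$, and $\sup_x\mathbb E|\mathcal Pu(x;W^V)|^4\le C$.*

*(b) For each $x$, $\mathcal Pu(x;W^V)-\mathcal Pu_0(x)\to AV(x)$ in mean square.*

*(c) If $\sigma''\in BV_{\rm loc}$, then $A$ extends to a bounded operator $\mathcal H\to L^2(\mu)$.*

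For $\kappa\in\{0,1\}$, let
$$\mathcal L_\kappa(u)=\tfrac\kappa2\|\mathcal Pu-f\|_\mu^2+\tfrac12\|u-g\|_\nu^2.$$
The first term is omitted when $\kappa=0$, and we use $\kappa=1$ only when $\sigma''\in BV_{\rm loc}$. Starting from $V_0=0$, define
$$V_{k+1}=\arg\min_{V\in\mathcal H}\Big\{\tfrac12\|V-V_k\|_{\mathcal H}^2+\eta\mathcal L_\kappa(u_0+JV)\Big\},\qquad U_k^\kappa=u_0+JV_k.\tag{3.2}$$
The function $U_k^0$ depends neither on $f$ nor on $\mathcal P$.

**Definition 3.1.** IGD has *type* $\kappa$ if, for every $k\ge1$, the three quantities
$$\|u_k-U_k^\kappa\|_\infty,\qquad L_{\rm in}(k)-\tfrac\kappa2\|\mathcal PU_k^\kappa-f\|_\mu^2,\qquad L(k)-\mathcal L_\kappa(U_k^\kappa)$$
tend to zero in probability. We call type 1 *faithful* and type 0 *blind*.

The next lemma shows that both types have small training loss, while their errors differ.

**Lemma 3.2.** *In setting (R), let $u^*\in H^2(Q)$ solve (2.1), and let $\epsilon>0$. For either type, $\lim_{k\to\infty}\limsup_m\mathbb P(L(k)>\epsilon)=0$. Moreover:*

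*(a) If IGD is faithful, then $\lim_{k\to\infty}\limsup_m\mathbb P(\|u_k-u^*\|_\mu>\epsilon)=0$.*

*(b) If IGD is blind and $g=0$, then $\liminf_m\mathbb P(\|u_k-u^*\|_\mu\ge\|u^*\|_\mu-\epsilon)\ge\frac12$ for every $k$.*

The type is decided by properties of the loss that do not involve the trajectory.

**Lemma 3.3.** *(a) In either setting, IGD is blind if, for every $V\in\mathcal D$,*
$$\inf_W\big\{|W-W^V|^2+L_{\rm in}(W)\big\}\to0\quad\text{in probability}.\tag{3.3}$$

*(b) In setting (R), let $\sigma''\in BV_{\rm loc}$ and $n_1\to\infty$. Then IGD is faithful if, for all $R>0$ and $\varphi\in C_c^\infty(Q)$,*
$$\mathcal E(R,\varphi):=\sup_{|W-W(0)|\le R}\big|(\hat\mu-\mu)[\varphi\,\mathcal Pu(\cdot;W)]\big|\to0\quad\text{in probability}.\tag{3.4}$$

The next two lemmas supply the lower bounds.

**Lemma 3.4.** *If $\sigma\notin H^3_{\rm loc}$, then (3.3) holds for every fixed set of distinct interior points.*

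For a kink, the number of points may grow. Define
$$N_\beta(m)=m^{\frac{5-2\beta}{2\beta-2}}\quad(2\le\beta<5/2),\qquad N_{5/2}(m)=\log m.$$

**Lemma 3.5.** *In setting (R), if $\sigma$ has a kink of order $\beta$ and $n_1/N_\beta(m)\to0$, then (3.3) holds.*

The upper bounds must control every displacement that the implicit step might choose. The main tool is a maximal inequality that uses only one square-integrable derivative. For bounded $\varphi$, let
$$Z_\chi(w)=(\hat\mu-\mu)[\varphi(x)\chi(w\cdot\tilde x)].$$

**Lemma 3.6.** *In setting (R), for every $\chi\in H^1(\mathbb R)$ and every $\omega$, with $w=(\omega,b)$,*
$$\mathbb E\int_{\mathbb R}\ \sup_{h\ne0}\frac{|Z_\chi(w+h)-Z_\chi(w)|^2}{|h|^2}\,db\le\frac{C_d\|\varphi\|_\infty^2\|\chi'\|_{L^2}^2}{n_1}.$$

We apply this to functions that enclose $\sigma''$. Write $\|\chi\|_*^2=\int(\chi^2+\chi'^2)e^{-|z|}dz$.

**Lemma 3.7.** *In setting (R), let $\psi^\pm\in H^1_{\rm loc}$ satisfy $\psi^-\le\sigma''\le\psi^+$ everywhere. Then, with $C$ independent of $\psi^\pm$,*
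$$\mathbb E\,\mathcal E(R,\varphi)\le C\left(\sqrt m\,\|\psi^+-\psi^-\|_{L^1}+\frac{1+\|\psi^+\|_*+\|\psi^-\|_*}{\sqrt{n_1}}\right).$$

We can now state the results. In each of them, $\eta>0$ is arbitrary.

**Theorem 3.1.** *Consider setting (R).*

*(a) If $\sigma\in H^3_{\rm loc}$, then IGD is faithful whenever $n_1\to\infty$.*

*(b) If $\sigma\notin H^3_{\rm loc}$, then there is a sequence $N(m)\to\infty$ such that IGD is blind whenever $n_1\le N(m)$.*

**Theorem 3.2.** *In setting (R), let $\sigma$ have a kink of order $\beta\in[2,5/2]$.*

*(a) If $n_1/N_\beta(m)\to0$, then IGD is blind.*

*(b) If $n_1/N_\beta(m)\to\infty$, then IGD is faithful.*

These theorems let the width grow before the number of steps. For fixed samples, which is the setting of [1], we treat all steps at once. Let $F_1,\dots,F_{n_1+n_2}$ be the functions $n_1^{-1/2}F(w,x_p)$ and $n_2^{-1/2}\sigma(w\cdot\tilde y_j)$. For a kink, they are smooth off finitely many hyperplanes. Using their gradients there, put
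$$\lambda_0=\inf_{|c|=1}\int\Big|\sum_ic_i\nabla F_i\Big|^2\gamma\,dw .$$
This is the least eigenvalue of the Gram matrix $\mathbf G^\infty$ of [1] whenever that matrix is finite, as it is for $\beta=2$.

**Theorem 3.3.** *In setting (F), let $\sigma$ have a kink of order $\beta\in[2,5/2]$. Then $0<\lambda_0<\infty$. With probability tending to one, $W(k)$ converges as $k\to\infty$ and (1.1) holds for all $k$. Nevertheless,*
$$L_{\rm in}(1)\to0\qquad\text{and}\qquad\sup_{k\ge0}\|u_k-U_k^0\|_\infty\to0\qquad\text{in probability}.$$

**Remark 3.1.** For $\beta=2$, the trace of $\mathbf G^\infty$ is bounded, so $\lambda_0\le C/n_1$. Any width condition $m\gg\lambda_0^{-2}$ therefore forces the blind regime. This includes the condition of order $\lambda_0^{-4}$ in [1]. By contrast, networks with $n_1+n_2\ll m\ll n_1^2$ are both over-parameterized and faithful.

**Remark 3.2.** In [1], each step multiplies the residual vector approximately by $(I+\eta\mathbf G^\infty)^{-1}$. For $\beta=2$, the matrix $\mathbf G^\infty$ is finite and positive definite, yet the interior residual disappears in one step. Positivity of the Gram matrix does not by itself justify that description.

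## 4. Examples

The table lists consequences of Theorems 3.1 and 3.2. We report no numerical experiments.

| Activation | Order $\beta$ | Critical order of $n_1$ |
|---|---|---|
| ELU, softsign, ReLU$^2$ | $2$ | $m^{1/2}$ |
| ReLU$^{9/4}$ | $9/4$ | $m^{1/5}$ |
| ReLU$^{5/2}$ | $5/2$ | $\log m$ |
| tanh, logistic, softplus, ReLU$^s$ with $s>5/2$ | no kink | any $n_1\to\infty$ suffices |

Here ELU equals $z$ for $z>0$ and $e^z-1$ otherwise, and has $c_\sigma=-1$. Softsign is $z/(1+|z|)$ and has $c_\sigma=-4$.

For a concrete case, take $Q=(0,\frac12)^2$ and $u^*=x_0\sin(2\pi x_1)$, so that $g=0$. Use ELU and $n_1=n_2=n$. At width $\lceil n^{3/2}\rceil$, the error tends to zero in probability as $n\to\infty$ and then $k\to\infty$. At width $n^3$, the training loss still tends to zero in this sense. But at each step the relative error is at least $1-o(1)$, with probability at least $\frac12-o(1)$.

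## 5. Conclusion and Discussion

The smoothness required by IGD can be lowered to $H^3_{\rm loc}$, and no further, if the method is to solve the equation at arbitrary over-parameterization. For a kink, the sample size must grow with the width at the rate $N_\beta(m)$. The linear decay of the training loss survives below the threshold and does not certify accuracy.

The results have three limitations. They are asymptotic, with $d$ and $\eta$ fixed. They do not describe the window $n_1\asymp N_\beta(m)$, or steps $k=k(m)$ that grow together with the sample size. They also concern steps that nearly minimize (2.3). When $\sigma''$ jumps, an inner solver based on automatic differentiation does not see the jumps and need not meet that tolerance.

## 6. Appendix

We use the following standard facts.

- **Symmetrization** [20]. For a class of functions $v$ of $n$ i.i.d. samples and independent signs $\epsilon_p$, we have $\mathbb E\sup_v|(\hat\mu-\mu)[v]|^2\le4n^{-2}\,\mathbb E\sup_v|\sum_p\epsilon_pv(x_p)|^2$.
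- **Dudley's bound** [20]. Let $X_v$ be a Rademacher sum depending continuously on $v$ in the unit ball of $\mathbb R^{d+2}$. If $X_0=0$ and $\mathbb E|X_v-X_{v'}|^2\le K|v-v'|^{1/2}$, then $\mathbb E\sup_vX_v^2\le C_dK$.
- **The fractional Morrey inequality** [21]. For continuous $B$ on $[-2,2]$, we have $[B]_{C^{1/4}}^2\le C\iint|B(s)-B(s')|^2|s-s'|^{-5/2}\,ds\,ds'$.
- The Hardy–Littlewood maximal operator is bounded on $L^2(\mathbb R)$.

### 6.1 Proof of Lemma 3.1

For large $m$, the maps $w\mapsto w\pm V(w)/\sqrt m$ are diffeomorphisms. They push $\gamma$ forward to densities
$$\gamma_\pm=\gamma\mp m^{-1/2}\operatorname{div}(\gamma V)+O(1/m),$$
which equal $\gamma$ outside a fixed compact set. This gives the density bound. It also gives, uniformly in $x$,
$$\mathbb E\,\mathcal Pu(x;W^V)=\tfrac{\sqrt m}2\int F(w,x)(\gamma_+-\gamma_-)\,dw=AV(x)+O(m^{-1/2}).$$
The centered variable is a normalized i.i.d. sum with bounded fourth moments. This proves (a).

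We have $\mathbb E\,\mathcal Pu_0(x)=0$. The variance of the difference in (b) is at most $\mathbb E|F(w_1^V,x)-F(w_1(0),x)|^2$. This tends to zero, as one sees by approximating $F(\cdot,x)$ in $L^2(\gamma)$ by a continuous compactly supported function and using $\gamma_\pm\le2\gamma$. This proves (b).

For (c), suppose first that $\psi_0$ and $\psi_1$ are smooth. Then $AV(x)=\int\nabla_wF\cdot V\gamma$, and
$$|\nabla_wF|\le C(1+|w|)^C+2|\bar\omega|^2|\psi_0'(w\cdot\tilde x)|.$$
The polynomial term contributes at most $C\|V\|_{\mathcal H}$. By Cauchy–Schwarz, the square of the other contribution is at most
$$4\int|\bar\omega|^3|\psi_0'(w\cdot\tilde x)|\gamma\,dw\ \int|\bar\omega|\,|\psi_0'(w\cdot\tilde x)|\,|V|^2\gamma\,dw.$$
Integrating in $b$ bounds the first integral by $C\|\psi_0'\|_{L^1}$. By (2.2), the $\mu$-average of the second is at most $C\|\psi_0'\|_{L^1}\|V\|^2_{\mathcal H}$. For general $\sigma$, mollify. The constants stay bounded because $\psi_0\in BV$, and (3.1) converges for each $x$. Fatou's lemma completes the proof. ∎

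### 6.2 Proof of Lemma 3.2

We first show that $\{JV:V\in C_c^\infty\}$ is dense in $H^2(Q)$. For $V=\gamma^{-1}\theta(\omega)\zeta(b)e_b$,
$$JV(x)=\int\theta(\omega)\Lambda(\omega\cdot x)\,d\omega,\qquad \Lambda(s)=\int\sigma'(s+b)\zeta(b)\,db.$$
Let $\theta$ be the derivative of multi-order $\mathbf j$ of an approximate identity. Then $JV$ tends in $C^2(\bar Q)$ to $\pm\Lambda^{(|\mathbf j|)}(0)x^{\mathbf j}$. Since $\sigma'$ is not a polynomial, some $\zeta$ makes the coefficient nonzero. Polynomials are dense in $H^2(Q)$, and the claim follows.

For $\kappa=1$, let $\mathcal BV=(AV,JV)\in L^2(\mu)\times L^2(\nu)$ and $\xi=(\mathcal Pu_0-f,\,u_0-g)$. For $\kappa=0$, keep only the second components. The optimality condition in (3.2) gives
$$2\mathcal L_\kappa(U_k^\kappa)=\|(I+\eta\mathcal B\mathcal B^*)^{-k}\xi\|^2.$$
Since $u_0-u^*\in H^2(Q)$, the vector $\xi$ lies in the closure of the range of $\mathcal B$. By the spectral theorem, the right side decreases to zero as $k\to\infty$. Its expectation does not depend on $m$, because the mean and covariance of $\xi$ do not. Hence
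$$\lim_{k\to\infty}\sup_m\mathbb E\,\mathcal L_\kappa(U_k^\kappa)=0,\tag{6.1}$$
which proves the assertion about $L(k)$.

For $e\in H^2(Q)$, solve $-\partial_{x_0}\theta-\Delta\theta=e$ with zero final and lateral data. Parabolic regularity [22, §7.1.3] bounds $\theta$ in $L^2(0,T;H^2)\cap H^1(0,T;L^2)$ by $C\|e\|_\mu$. Green's formula reads
$$\int_Qe^2=\int_Q\theta\,\mathcal Pe+\int_\Omega\theta(0)e(0)-\int_{(0,T)\times\partial\Omega}e\,\partial_n\theta .$$
The trace theorem then gives $\|e\|_\mu\le C(\|\mathcal Pe\|_\mu+\|e\|_\nu)$. By Lemma 3.1(c), this extends to $e=u_0+JV-u^*$ for every $V\in\mathcal H$. Together with (6.1), it proves (a).

If $g=0$, then $U_k^0$ is linear in $u_0$, so its law is symmetric. At least one of $\|\pm U_k^0-u^*\|_\mu$ is at least $\|u^*\|_\mu$. This proves (b). ∎

### 6.3 Proof of Lemma 3.3

Take $\kappa=0$ in case (a) and $\kappa=1$ in case (b). Let $\zeta_x(w)=\sigma'(w\cdot\tilde x)\tilde x$. Let $\mathcal D'$ consist of $\mathcal D$ and the fields $\zeta_x$ with rational $x\in Q$. Fix a countable set $\mathcal T\subset C_c^\infty(Q)$ that is dense in $L^2(\mu)$.

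**Step 1: reduction to a deterministic sequence.** The following countably many quantities tend to zero in probability.

1. The differences $m^{-1}\sum_rv(w_r(0))-\int v\gamma$, for $v=|w|^j$ with $j\in\mathbb N$, and for $v=\zeta\cdot\zeta'$ with $\zeta,\zeta'\in\mathcal D'$.
2. The differences $(\hat\nu-\nu)[(u_0+JV-g)^2]$, for $V\in\mathcal D$.
3. In case (a), the infima in (3.3).
4. In case (b), the quantities $\mathcal E(R,\varphi)$, $(\hat\mu-\mu)[\varphi f]$ and $(\hat\mu-\mu)[\varphi^2]$, for $R\in\mathbb N$ and $\varphi\in\mathcal T$, and also $L_{\rm in}(W^V)-\frac12\|\mathcal Pu_0+AV-f\|_\mu^2$, for $V\in\mathcal D$.

Apart from the hypotheses, this uses Chebyshev's inequality and the independence of the samples from the weights. The last quantity also uses Lemma 3.1(a), (b) and bounded convergence in $x$.

The variables $L(0)$ have bounded mean. The variables $\xi_m=(\mathcal Pu_0-f,\,u_0-g)$ are tight in $L^2(\mu)\times L^2(\nu)$, by the central limit theorem in Hilbert space.

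Suppose the conclusion fails for some $k$, by a fixed margin and with probability bounded below along a subsequence. By a diagonal choice, we can select one failing outcome and trajectory for each $m$ in a further subsequence so that:

- all the quantities in items 1–4 tend to zero;
- $L(0)$ is bounded;
- $\xi_m\to\xi=(\xi^1,\xi^2)$.

It suffices to prove the conclusion along this deterministic sequence. Put
$$\ell(V)=\tfrac\kappa2\|\xi^1+AV\|_\mu^2+\tfrac12\|\xi^2+JV\|_\nu^2.$$

**Step 2: weak limits.** Let $\iota\zeta=(a_r\zeta(w_r(0))/\sqrt m)_r$. By item 1, $\langle\iota\zeta,\iota\zeta'\rangle\to\langle\zeta,\zeta'\rangle_{\mathcal H}$ on $\mathcal D'$.

For a bounded sequence $X_m\in\mathbb R^{m(d+2)}$, write $X_m\rightharpoonup V$ if $\langle X_m,\iota\zeta\rangle\to\langle V,\zeta\rangle_{\mathcal H}$ for all $\zeta\in\mathcal D$. By density, this then holds on $\mathcal D'$. Diagonal extraction and the Riesz theorem show that every bounded sequence has such a subsequence, and $\|V\|_{\mathcal H}\le\liminf|X_m|$. Call the convergence *strong* if also $|X_m|\to\|V\|_{\mathcal H}$. In that case $|X_m-\iota\zeta|\to\|V-\zeta\|_{\mathcal H}$ for $\zeta\in\mathcal D$. It follows that sums of strongly convergent sequences converge strongly.

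We claim that $W-W(0)\rightharpoonup V$ implies
$$u(\cdot;W)-u_0\to JV\text{ uniformly},\qquad L_{\rm bd}(W)\to\tfrac12\|\xi^2+JV\|_\nu^2,\qquad\liminf L(W)\ge\ell(V).\tag{6.2}$$
By Taylor's formula,
$$u(x;W)-u_0(x)=\langle W-W(0),\iota\zeta_x\rangle+O\big(m^{-1/2}\max_r(1+|w_r(0)|)^C\big).$$
Item 1 shows that $\max_r|w_r(0)|=O(m^{1/j})$ for every $j$, and that the maps $x\mapsto\iota\zeta_x$ are uniformly Lipschitz. This proves the first assertion. The second follows from item 2 after approximating $V$ by elements of $\mathcal D$.

The third is then immediate if $\kappa=0$. If $\kappa=1$, take $\varphi\in\mathcal T$. Item 4 and integration by parts give
$$\begin{aligned}L_{\rm in}(W)&\ge\hat\mu[\varphi(\mathcal Pu(\cdot;W)-f)]-\tfrac12\hat\mu[\varphi^2]\\&=\mu[\varphi\xi_m^1]+\mu[(u(\cdot;W)-u_0)\mathcal P^*\varphi]-\tfrac12\mu[\varphi^2]+o(1).\end{aligned}$$
The right side tends to $\mu[\varphi(\xi^1+AV)]-\frac12\mu[\varphi^2]$. Taking the supremum over $\mathcal T$ proves (6.2).

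Conversely, for each $V\in\mathcal D$ there are weights with $W-W(0)\to V$ strongly and $L(W)\to\ell(V)$. In case (b), take $W^V$. In case (a), take a near-minimizer in (3.3).

**Step 3: induction.** Let $\bar V_0=0$, and let $\bar V_{k+1}$ minimize the continuous, strongly convex function
$$\Psi_k(V)=\tfrac12\|V-\bar V_k\|^2_{\mathcal H}+\eta\ell(V).$$
Assume that $W(k)-W(0)\to\bar V_k$ strongly and that $L(k)$ is bounded. The competitors from Step 2 and (2.3) give
$$\limsup\Phi_k(W(k+1))\le\inf_{\mathcal D}\Psi_k=\min\Psi_k.$$
In particular, $W(k+1)-W(0)$ is bounded. Let $V$ be a weak limit point. Along the corresponding subsequence, the lower limit of each of the two terms of $\Phi_k(W(k+1))$ is at least the matching term of $\Psi_k(V)$. Hence $V=\bar V_{k+1}$, and both terms converge. Thus $W(k+1)-W(0)\to\bar V_{k+1}$ strongly, and $L(k+1)\to\ell(\bar V_{k+1})$.

Finally, $V_k$ in (3.2) is a bounded linear function of $\xi_m$, so $V_k\to\bar V_k$. Together with (6.2), this gives the three limits in Definition 3.1, a contradiction. ∎

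### 6.4 Proof of Lemma 3.4

There is a bounded open interval $I$ with $\sigma''\notin H^1(I)$. The functional $\zeta\mapsto\int\sigma''\zeta'$ is then unbounded for the $L^2$ norm. Choose $\zeta_j\in C_c^\infty(I)$ with $\int\sigma''\zeta_j'=1$ and $\|\zeta_j\|_{L^2}\to0$. Fix $\theta\in C_c^\infty(\mathbb R^{d+1})$ with $\int|\bar\omega|^2\theta=1$, and set
$$V_{p,j}(w)=\gamma(w)^{-1}\theta(\omega)\zeta_j(w\cdot\tilde x_p)\,e_b.$$
Then $\|V_{p,j}\|_{\mathcal H}\to0$ as $j\to\infty$. Substituting $z=w\cdot\tilde x_p$ in (3.1) gives $AV_{p,j}(x_q)=\int\zeta_j'\Lambda_{pq}$, where
$$\Lambda_{pq}(z)=\int\theta(\omega)\,\big(|\bar\omega|^2\sigma''-\omega_0\sigma'\big)\big(z+\omega\cdot(x_q-x_p)\big)\,d\omega.$$
For $q=p$, this is $\sigma''$ plus a multiple of $\sigma'$. For $q\ne p$ it is smooth, because a translation of $\omega$ moves the dependence on $z$ into $\theta$ and the polynomial factors. Integration by parts therefore gives $AV_{p,j}(x_q)\to\delta_{pq}$ as $j\to\infty$.

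Fix $\epsilon>0$. By Lemma 3.1(a), the vector $(\mathcal Pu(x_p;W^V)-f(x_p))_p$ lies in a fixed ball with probability at least $1-\epsilon$. Take a finite $\epsilon$-net of that ball. For each net point $c$, put $V_c=-\sum_pc_pV_{p,j}$. Choose $j$ so large that $\|V_c\|_{\mathcal H}<\epsilon$ and $|(AV_c(x_q))_q+c|<\epsilon$.

By Lemma 3.1(b) and the law of large numbers, with probability at least $1-\epsilon-o(1)$ one of the points $W^{V+V_c}$ is within $\epsilon$ of $W^V$ and has all interior residuals at most $3\epsilon$. ∎

### 6.5 Proof of Lemma 3.5

Write $n=n_1$ and $M=(N_\beta(m)/n)^{1/4}\to\infty$.

**Step 1: a bias shift.** We choose an interval $I\subset[-1,1]$ and a function $h:I\to(0,1]$ such that $G(z)=(z+h(z))_+^\alpha-z_+^\alpha$ satisfies
$$\inf_I\frac Gh\to\infty,\qquad\sqrt m\int_IG\to\infty,\qquad n|I|\to0,\qquad nm\int_Ih^2\to0.\tag{6.3}$$
If $\alpha<\frac12$, take $\rho=Mm^{-1/(2+2\alpha)}$, $I=[-\rho,0]$ and $h=2\rho$. Then
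$$G\ge\rho^\alpha,\qquad \sqrt m\int_I G\ge M^{1+\alpha},\qquad n\rho\le M^{-3},\qquad nm\int_I h^2=4/M.$$
If $\alpha=\frac12$, take $I=[m^{-1/4},m^{-1/8}]$ and $h(z)=M/(\sqrt{mz}\log m)$, which is at most $z$. Then
$$G\ge\frac h{3\sqrt z},\qquad \sqrt m\int_I G\ge\frac M{24},\qquad n|I|\le m^{-1/8}\log m,\qquad nm\int_I h^2=\frac1{8M^2}.$$
So (6.3) holds in both cases. By Cauchy–Schwarz, it implies
$$n\sqrt m\int_Ih\to0.\tag{6.4}$$

Let $K=\{\omega:|\omega_0|\le1,\ 1\le|\bar\omega|\le2\}$ and
$$S_p=\{w:\omega\in K,\ w\cdot\tilde x_p\in I\},\qquad S_p^\circ=S_p\setminus\bigcup_{q\ne p}S_q .$$
These sets lie in a fixed ball. On that ball, the density of $w_r:=w_r^V$ given $a_r$ is bounded above and below by positive constants.

To *switch* a neuron $w_r\in S_p^\circ$ means to increase its bias by $h(z)$, where $z=w_r\cdot\tilde x_p$. This changes $F(w_r,x_p)$ by $-c_\sigma|\bar\omega|^2G(z)+O(h(z))$. For large $m$, the change has a fixed sign, and its size lies between $|c_\sigma|G(z)/2$ and $C$. Even if all eligible neurons are switched, the expected squared displacement is at most $Cnm\int_Ih^2\to0$.

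**Step 2: removing each residual.** Let
$$\Sigma_p^\pm=m^{-1/2}\sum_r\mathbf 1\{a_r=\pm1,\ w_r\in S_p^\circ\}\,G(w_r\cdot\tilde x_p).$$
With $S_p$ in place of $S_p^\circ$, this sum has, given $x_p$, mean comparable to $\sqrt m\int_IG$ and variance at most $C$. By (2.2), applied to the other points, the terms lost in passing to $S_p^\circ$ have expectation at most $Cn|I|\sqrt m\int_IG$. By (6.3) and the inequalities of Chebyshev and Markov, $\Sigma_p^\pm\to\infty$ in probability.

Let $e_p=\mathcal Pu(x_p;W^V)-f(x_p)$. If $|e_p|\le\frac12|c_\sigma|\min_\pm\Sigma_p^\pm$, switch neurons of $S_p^\circ$ with the appropriate sign $a_r$, one at a time, until their total effect on $e_p$ reaches or passes $-e_p$. Otherwise switch none. Let $e_p'$ be $e_p$ plus the effect of these switches. Since $\mathbb Ee_p^4\le C$,
$$\mathbb Ee_p'^2\le C/m+C\,\mathbb P\big(|e_p|>\tfrac12|c_\sigma|\min_\pm\Sigma_p^\pm\big)^{1/2}\to0.$$
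By symmetry, this bound is the same for every $p$.

**Step 3: interference between points.** Whichever neurons were chosen, the switches made for $p\ne q$ change the residual at $x_q$ by at most
$$X_q=m^{-1/2}\sum_r\sum_{p\ne q}\mathbf 1\{w_r\in S_p^\circ\}\,\big|F(w_r+h(w_r\cdot\tilde x_p)e_b,x_q)-F(w_r,x_q)\big|.$$
Given the samples, the terms indexed by $r$ are i.i.d. and bounded by $C\mathbf 1\{w_r\in\bigcup_pS_p\}$. So the conditional variance of $X_q$ is at most $Cn|I|$.

On $S_p$, use the coordinates $(\omega,z)$ and put $y=z+\omega\cdot(x_q-x_p)$. The increment of $F$ is at most $C[h+(y+h)_+^\alpha-y_+^\alpha]$, with $h=h(z)$. For fixed $z$, the image of Lebesgue measure on $K$ under $y$ has bounded support and density at most $C/|x_p-x_q|$. Also,
$$\int_{-C}^C[(y+h)_+^\alpha-y_+^\alpha]\,dy\le C'h.$$
Hence the conditional mean of $X_q$ is at most
$$C\Big(n\sqrt m\int_Ih\Big)Y_q,\qquad Y_q=\frac1n\sum_{p\ne q}|x_p-x_q|^{-1}.$$

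The averages $n^{-1}\sum_qY_q^2$ are bounded in probability. Indeed, $d+1\ge2$, so $\sup_x\int|x-x'|^{-1}d\mu(x')\le C$. For the same reason, all pairwise distances exceed $\epsilon/n$ with probability at least $1-C\epsilon^2$. After the reciprocals are truncated at $n/\epsilon$, expanding the square gives $\mathbb EY_q^2\le C+C/\epsilon$.

By (6.3) and (6.4), $n^{-1}\sum_qX_q^2\to0$ in probability. The switched weights satisfy $L_{\rm in}\le n^{-1}\sum_q(e_q'^2+X_q^2)$. This proves (3.3). ∎

### 6.6 Proof of Lemma 3.6

Put $\chi_p(b)=\varphi(x_p)\chi(b+\omega\cdot x_p)$ and
$$S(b,h)=\sum_p\epsilon_p\big[\chi_p(b+h\cdot\tilde x_p)-\chi_p(b)\big].$$
By symmetrization, it suffices to prove, for fixed samples, that
$$\mathbb E_\epsilon\int\sup_{h\neq0}\frac{S(b,h)^2}{|h|^2}\,db\le C\sum_p\|\chi_p'\|_{L^2}^2.\tag{6.5}$$
For $\rho\in2^{\mathbb Z}$, let $D_\rho v(b)=(v(b+\rho)-v(b-\rho))/(2\rho)$, which is an average of $v'$. For $|s|\le2$, set
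$$B_{p,\rho}(b,s)=\chi_p(b+\rho s)-\chi_p(b)-\rho s\,D_\rho\chi_p(b).$$
If $h=\rho v$ with $\frac12<|v|\le1$, then
$$S(b,h)=h\cdot D_\rho\Xi(b)+\sum_p\epsilon_pB_{p,\rho}(b,v\cdot\tilde x_p),\qquad\Xi=\sum_p\epsilon_p\chi_p\tilde x_p.$$
The function $\sup_\rho|D_\rho\Xi|$ is bounded by the maximal function of $|\Xi'|$. Also $\mathbb E_\epsilon\|\Xi'\|_{L^2}^2\le2\sum_p\|\chi_p'\|_{L^2}^2$. So the first term satisfies (6.5).

For the second term, let
$$H_{p,\rho}(b)=\iint_{[-2,2]^2}\frac{|B_{p,\rho}(b,s)-B_{p,\rho}(b,s')|^2}{|s-s'|^{5/2}}\,ds\,ds'.$$
The Morrey inequality and Dudley's bound give
$$\mathbb E_\epsilon\sup_{|v|\le1}\Big|\sum_p\epsilon_pB_{p,\rho}(b,v\cdot\tilde x_p)\Big|^2\le C\sum_pH_{p,\rho}(b).$$
We bound the supremum over $\rho$ by a sum. It remains to estimate $\sum_\rho\rho^{-2}\int H_{p,\rho}\,db$.

At frequency $\tau$, with $t=\rho\tau$, the function $B_{p,\rho}(\cdot,s)-B_{p,\rho}(\cdot,s')$ is obtained from $\chi_p$ by the Fourier multiplier
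$$e^{its}-e^{its'}-i(s-s')\sin t.$$
Its modulus is at most $Ct^2|s-s'|$ for $|t|\le1$, and at most $C\min(1,|t||s-s'|)$ for $|t|\ge1$. The integral of its squared modulus against $|s-s'|^{-5/2}$ is therefore at most $C\min(t^4,|t|^{3/2})$. By Plancherel's theorem,
$$\sum_\rho\rho^{-2}\int H_{p,\rho}\,db\le C\int\tau^2|\widehat{\chi_p}(\tau)|^2\sum_\rho\min\big(|\rho\tau|^2,|\rho\tau|^{-1/2}\big)\,d\tau\le C\|\chi_p'\|_{L^2}^2.$$
This proves (6.5). ∎

### 6.7 Proof of Lemma 3.7

Let $\pi(w)$ be $\omega_0$ or $|\bar\omega|^2$, and let $\|\chi\|_*<\infty$. Put
$$Y=\pi Z_\chi,\qquad \mathcal M(w)=\sup_{0<|h|\le R}\frac{|Y(w+h)-Y(w)|}{|h|}.$$
On the shell $l\le|w|<l+1$, only the values of $\chi$ on $|z|\le2(l+1+R)$ matter. There we may replace $\chi$ by a cutoff whose squared $H^1$ norm is at most $Ce^{2l}\|\chi\|_*^2$. For this cutoff, use Lemma 3.6, the variance bound $\mathbb E\int Z_\chi^2\,db\le C\|\chi\|_{L^2}^2/n_1$, and the product rule. Since $\gamma\le e^{-l^2/2}$ on the shell,
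$$\mathbb E\int(\mathcal M^2+Y^2)\gamma\,dw\le\frac{C\|\chi\|_*^2}{n_1}\sum_{l\ge0}(1+l)^Ce^{2l-l^2/2}\le\frac{C\|\chi\|_*^2}{n_1}.$$
Cauchy–Schwarz over the neurons and the independence of the signs now give
$$\mathbb E\sup_{|W-W(0)|\le R}\frac1{\sqrt m}\sum_r|Y(w_r)-Y(w_r(0))|+\mathbb E\Big|\frac1{\sqrt m}\sum_ra_rY(w_r(0))\Big|\le\frac{C\|\chi\|_*}{\sqrt{n_1}}.\tag{6.6}$$
Apply this with $(\pi,\chi)=(\omega_0,\sigma')$ and $(|\bar\omega|^2,\psi^-)$. It bounds the expectation of $\mathcal E(R,\varphi)$ with $\sigma''$ replaced by $\psi^-$.

Let $\Theta=\psi^+-\psi^-$. The error made by this replacement is at most
$$\|\varphi\|_\infty\,m^{-1/2}\sum_r|\bar\omega_r|^2(\hat\mu+\mu)[\Theta(w_r\cdot\tilde x)].$$
Now form $Y$ with $\varphi=1$, $\pi=|\bar\omega|^2$ and $\chi=\Theta$. By (2.2), the $r$-th summand is at most
$$|Y(w_r)-Y(w_r(0))|+|\bar\omega_r(0)|^2\hat\mu[\Theta(w_r(0)\cdot\tilde x)]+C(|w_r(0)|+R)\|\Theta\|_{L^1}.$$
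The first terms are controlled by (6.6). The other two do not depend on $W$, and by (2.2) they have expectation at most $C\|\Theta\|_{L^1}$. Summing over $r$ proves the lemma. ∎

### 6.8 Proof of Theorem 3.1

If $\sigma\in H^3_{\rm loc}$, then $\sigma''\in BV_{\rm loc}$ and $\|\sigma''\|_*<\infty$. Lemma 3.7 with $\psi^\pm=\sigma''$ gives (3.4), and Lemma 3.3(b) gives (a).

Otherwise, Lemma 3.4 and bounded convergence give (3.3) in setting (R) for each constant $n_1$. Enumerate $\mathcal D$, and choose $m_1<m_2<\cdots$ with the following property. For $m\ge m_i$, $n_1\le i$ and each of the first $i$ fields, the infimum in (3.3) exceeds $1/i$ with probability at most $1/i$. Set $N(m)=\max\{i:m_i\le m\}$ for $m\ge m_1$. Lemma 3.3(a) gives (b). ∎

### 6.9 Proof of Theorem 3.2

Part (a) follows from Lemmas 3.5 and 3.3(a).

For (b), note that $\sigma''\in BV_{\rm loc}$. For $0<\delta<\frac12$, let $v^\pm$ agree with $z_+^\alpha$ outside $(-\delta,\delta)$ and be affine on $[-\delta,0]$ and $[0,\delta]$, with $v^-(0)=0$ and $v^+(0)=\delta^\alpha$. Then $v^-\le z_+^\alpha\le v^+$, and
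$$\|v^+-v^-\|_{L^1}=\delta^{1+\alpha},\qquad \|v^\pm\|_*^2\le\begin{cases}C\delta^{2\alpha-1},&\alpha<\frac12,\\ C\log(1/\delta),&\alpha=\frac12.\end{cases}$$
Apply Lemma 3.7 to the pair $c_\sigma v^\pm+\psi_2$, ordered according to the sign of $c_\sigma$. Let $t=N_\beta(m)/n_1\to0$.

If $\alpha<\frac12$, take $\delta=t^{1/2}m^{-1/(2+2\alpha)}$. Then $\sqrt m\,\delta^{1+\alpha}=t^{(1+\alpha)/2}$ and $\delta^{2\alpha-1}/n_1=t^{\alpha+1/2}$.

If $\alpha=\frac12$, take $\delta=1/m$. Then $\sqrt m\,\delta^{3/2}=1/m$ and $\log(1/\delta)/n_1=t$.

In both cases (3.4) holds, and Lemma 3.3(b) applies. ∎

### 6.10 Proof of Theorem 3.3

**Positivity.** Each $F_i$ is smooth off the hyperplane orthogonal to its augmented sample point, and these hyperplanes are distinct. Exhaust the complement $\mathcal O$ of their union by increasing compact sets $K_l$. The continuous functions
$$q_l(c)=\int_{K_l}\Big|\sum_ic_i\nabla F_i\Big|^2\gamma$$
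increase with $l$. By compactness of the unit sphere, their minima increase to $\lambda_0$, and the infimum defining $\lambda_0$ is attained. Taking $c$ supported on one boundary index shows that $\lambda_0<\infty$.

If $\lambda_0=0$, then $\sum_ic_i\nabla F_i=0$ on $\mathcal O$ for some $c\ne0$. Consider a point of the $i$-th hyperplane that lies on no other and has $\omega_1\ne0$. Near it, $c_i\nabla F_i$ extends smoothly across the hyperplane. For boundary and interior points, respectively, we have
$$\partial_bF_i=n_2^{-1/2}\sigma'(w\cdot\tilde y_j),\qquad(\partial_{\omega_1}-x_{p,1}\partial_b)F_i=-2n_1^{-1/2}\omega_1\sigma''(w\cdot\tilde x_p).$$
Neither function extends smoothly. So every $c_i$ vanishes, a contradiction.

**Linear convergence.** Put $\lambda=\frac34\lambda_0$ and $q=(1+\eta\lambda_0/2)^{-1}$. Fix $K=K_l$ with $\min_{|c|=1}q_l(c)>\lambda$. Given $\epsilon>0$, choose $M$ with $\mathbb P(L(0)>M)\le\epsilon$ for all $m$. Set $R=\sqrt{2\eta M}/(1-\sqrt q)$.

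Let $|W-W(0)|\le R$ and $L(W)\le M$. Call $r$ *good* if $w_r(0)\in K$ and $|w_r-w_r(0)|\le m^{-1/4}$. At most $R^2\sqrt m$ indices violate the second condition. Let $\mathbf e=\mathbf e(W)$ be the normalized residual vector, so that $L(W)=\frac12|\mathbf e|^2$. Let $\mathbf D^T$ be its Jacobian with respect to the good neurons, and put $\mathbf G=\mathbf D^T\mathbf D$.

The $F_i$ have bounded second derivatives near $K$. By the law of large numbers, with probability tending to one, $\lambda_{\min}(\mathbf G)\ge\lambda$ for all such $W$ simultaneously. Consider
$$W'=W-\theta\mathbf D\mathbf G^{-1}\mathbf e,\qquad\theta=\frac{\eta\lambda}{1+\eta\lambda}.$$
Only good neurons move, each by at most $C|\mathbf e|/\sqrt m$. Therefore
$$\mathbf e(W')=(1-\theta)\mathbf e+O(|\mathbf e|^2/\sqrt m),\qquad|W'-W|^2\le\theta^2|\mathbf e|^2/\lambda.$$
It follows, uniformly in $W$, that
$$\tfrac12|W'-W|^2+\eta L(W')\le\Big(\frac{\eta}{1+\eta\lambda}+o(1)\Big)L(W).$$
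For large $m$, (2.3) now gives $\Phi_k(W(k+1))\le\eta qL(k)$, as long as $|W(k)-W(0)|\le R$ and $L(k)\le M$. By induction,
$$L(k)\le q^kL(0),\qquad|W(k+1)-W(k)|\le\sqrt{2\eta M}\,q^{k/2},$$
and the choice of $R$ keeps every iterate in the ball. This proves (1.1) and the convergence of $W(k)$.

**The source term is ignored at all times.** With probability tending to one, the map $W\mapsto u(\cdot;W)$ is Lipschitz from the ball into $C(\bar Q)$, with a constant independent of $m$. Hence $\|u_k-u_l\|_\infty\le Cq^{l/2}$ for $k\ge l$.

The operator $JJ^*$ on $L^2(\nu)$ is unitarily equivalent to the Gram matrix of the boundary functions $F_i$. Its eigenvalues are therefore at least $\lambda_0$. Consequently
$$\|V_{k+1}-V_k\|_{\mathcal H}^2\le2\eta\mathcal L_0(U_k^0)\le2\eta Mq^k,$$
and $\|U_k^0-U_l^0\|_\infty\le Cq^{l/2}$ for $k\ge l$.

By Lemmas 3.4 and 3.3(a), IGD is blind. Thus $L_{\rm in}(1)\to0$ and $\max_{k\le l}\|u_k-U_k^0\|_\infty\to0$ in probability, for every fixed $l$. Letting $l\to\infty$ and then $\epsilon\to0$ completes the proof. ∎
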